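# Exact Capacity of Binary-Symmetric Parallel-Relay Networks with a Large Odd Number of Relays, a Very Noisy First Hop and a Good Second Hop

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the exact capacity of a family of finite binary-symmetric parallel-relay networks in which no relay can decode the message and no relay can deliver its observation losslessly. The $K$ relays are identical. The first-hop cross-over probability is sufficiently close to $1/2$, the second-hop cross-over probability is at most $0.03$, and $K$ is any sufficiently large odd number. The capacity equals the rate of forwarding relays, evaluated at a smaller second-hop cross-over probability that solves one scalar equation. It lies strictly between the forwarding rate and the cut-set bound. Quantization and binning achieve it, and the converse covers all codes, including those whose relays exploit the source codebook.

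## 1 Introduction

This paper concerns the binary-symmetric parallel-relay (BSPR) network of Ong, Johnson and Kellett [1, 2], a binary counterpart of the network of Schein and Gallager [3]. A source reaches $K$ relays through binary-symmetric channels (BSCs) with cross-over probability $p_s$. Each relay reaches the destination through its own BSC with cross-over probability $p_d$.

It was shown in [1, 2] that decoding relays are optimal for small $K$, and that forwarding relays approach the capacity as $K\to\infty$. The capacity of a large but finite network was left open. We determine it on an open set of $(p_s,p_d)$, for all large odd $K$.

Let $h$ be the binary entropy function, let $C_d=\log 2-h(p_d)$, and write $a\star b=a(1-b)+b(1-a)$. Let $R_{\rm F}(p)$ be the mutual information between a uniform bit and $K$ independent BSC$(p)$ observations of it. A closed form is given in [1, Lemma 1]. For an absolute constant $\theta_0>0$ and a finite $K_0(p_s,p_d)$, we assume

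$$0<1-2p_s\le\theta_0,\qquad p_d\le0.03,\qquad C_d<h(p_s),\qquad K\ge K_0(p_s,p_d)\ \text{ odd}. \tag{A}$$

Under (A), we prove that the capacity is $R_{\rm F}(p_s\star p^*)$, where $p^*\in(0,p_d)$ solves

$$R_{\rm F}(p_s\star p^*)+K\,[h(p_s\star p^*)-h(p^*)]=KC_d. \tag{1}$$

The third condition in (A) selects the lossy case. When $C_d>h(p_s)$, Slepian–Wolf coding attains the cut-set bound for large $K$.

Table 1: Rates under (A), in strictly increasing order

| Scheme or bound | Rate |
|---|---|
| Decoding relays [1] | $\log2-h(p_s)$ |
| Forwarding relays [1] | $R_{\rm F}(p_s\star p_d)$ |
| Quantizing relays, equal to the capacity | $R_{\rm F}(p_s\star p^*)$ |
| Cut-set bound [1] | $R_{\rm F}(p_s)$ |

The coding scheme is due to Sanderovich, Shamai, Steinberg and Kramer [4]. Schemes of this type are optimal if the relays are denied the codebook [5], by an argument related to source coding under logarithmic loss [6]. That argument needs independent source symbols and does not bound the unrestricted capacity.

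Capacities below the cut-set bound are known when one of two relays hears the source noiselessly [7], and for modulo-sum relay channels [8]. For two noisy relays, the cut-set bound was improved by Wu, Özgür, Peleg and Shamai [9], and recently by Gündüz, Liu and Liu [10], who adapt the method of El Gamal, Gohari and Nair [11]. Those bounds leave a gap to the achievable rates. We know of no earlier exact capacity below the cut-set bound for a symmetric BSPR network.

Our contribution is the converse. It compares the codeword with a second word, drawn from an approximate posterior given the relay messages. The added word plays the role of the auxiliary variables of Ozarow [12] and of Gohari and Nair [13]. We also use the Csiszár–Körner sum identity [14], sequential couplings in the style of Marton [15], and a refinement of posteriors in the spirit of Eldan [16].

Theorem 1 is the underlying inequality, and Theorem 2 is the resulting upper bound. Theorem 3 gives the achievable rate, and Theorem 4 gives the capacity.

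## 2 Channel Model and Notation

Binary symbols are written as $\pm1$, and logarithms are natural. A BSC$(p)$ has *correlation* $1-2p$. In $n$ channel uses the source sends $U=(U_1,\dots,U_n)$, and relay $j$ receives $V_j$. Each relay transmits a strictly causal function of its observations. Let $M_j$ denote everything that the destination receives from relay $j$, and let $\bar M=(M_1,\dots,M_K)$. All noises are independent. The capacity $\mathsf C$ is defined with vanishing average error probability.

The left side of (1), with $p$ in place of $p^*$, is the single-letter mutual information between the $K$ relay observations and their BSC$(p)$ versions, for a uniform input. It is continuous and strictly decreasing in $p$. Under (A), it exceeds $KC_d$ at $p=0$. It is below $KC_d$ at $p=p_d$, because the outputs are dependent. So $p^*$ exists and is unique. Since $h(p_s\star p^*)-h(p^*)\le C_d<h(p_s)$, it is bounded away from zero uniformly in $K$. Put

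$$\theta=1-2p_s,\qquad r=\theta(1-2p^*),\qquad R^*=R_{\rm F}(p_s\star p^*),$$

$$\Phi(x)=\ln2-h\Big(\frac{1+x}2\Big)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)},\qquad \kappa(y)=\Phi(y/\theta)-\Phi(y).$$

Then (1) reads $R^*+K\kappa(r)=KC_d$.

A vector with coordinate $t$ deleted is written $X_{\sim t}$. We write $D(X\|\Pi\mid S)=\mathbb E D(P_{X|S}\|\Pi)$, where $\Pi$ may depend on $S$. We write $D(X)$ for the divergence from the uniform law, and $\mathrm{kl}$ for binary divergence. For random vectors $J,B$ and product laws $\Pi,\Pi'$, telescoping gives the sum identity

$$D(J\|\Pi)-D(B\|\Pi')=\sum_t\big[D(J_t\|\Pi_t\mid J_{<t},B_{>t})-D(B_t\|\Pi'_t\mid J_{<t},B_{>t})\big]. \tag{2}$$

## 3 Upper Bounds to Capacity

**Theorem 1.** *There are $\theta_0$ and $K_0(p_s,p_d)$ such that, under (A), some $\lambda>0$ has the following property. For every $n$, every law of $U$, and all finite-valued $M_j$ generated independently from the respective $V_j$,*

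$$\Xi:=I(U;\bar M)-nR^*-\lambda\sum_j\big[I(V_j;M_j|U)-n\kappa(r)\big]\le0. \tag{3}$$

**Theorem 2.** *Under (A), every achievable rate is at most $R^*$.*

*Proof of Theorem 2.* The $M_j$ are independent given $U$, so

$$I(U;\bar M)+\sum_jI(V_j;M_j|U)\le\sum_jI(V_j;M_j)\le nKC_d=n[R^*+K\kappa(r)].$$

Adding $\lambda$ times this inequality to (3) gives $I(U;\bar M)\le nR^*$. Fano's inequality finishes the proof. □

The rest of this section proves Theorem 1. An error of order $n$, however small its coefficient, would not give an exact result. We therefore bound every error by quantities that measure how far the code is from the quantizing scheme, and absorb it in the loss that the same deviations cause.

### 3.1 Parameters

Set

$$\tau=\theta/0.999,\quad \varepsilon=(1-r^2)^{K/2},\quad \Lambda=\ln(1/\varepsilon),\quad \eta=\varepsilon^{1-\delta},\quad \Delta=\varepsilon^{0.71}.$$

Since $p^*<0.03$, we have $0.4409K\tau^2\le\Lambda\le K\tau^2$.

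The symbols $C_0,c_0$ denote positive absolute constants that do not depend on $\delta$. The symbols $C,c$ denote positive constants that may depend on $(p_s,p_d)$, but not on $K$, $n$ or the code. We choose the absolute constant $\delta>0$ small, then $\theta_0$ small, and then $K$ large. We write $X\lesssim X'$, or $X\le\tilde O(X')$, for $X\le\varepsilon^{-C_0\delta}X'$. This notation absorbs constants and fixed powers of $K$. Limits $o(\cdot)$ refer to $K\to\infty$.

Fix a smooth $\chi_0:(0,\infty)\to(0,1]$ with $1/(1+x)\le\chi_0(x)\le2/x$, equal to $1$ for $x\le1$ and to $2/x$ for $x\ge3$. For $u=\pm1$ and $y\in[-\frac12,\frac12]^K$, define

$$Z=\prod_j\sqrt{1-y_j^2},\qquad L=\sum_j\operatorname{artanh}y_j,\qquad \chi=\chi_0(Z/\eta),\qquad w_j=\frac1{1+uy_j},\qquad d_j=|y_j|-r,$$

$$\phi(u,y)=\frac{\chi}{1+e^{2uL}},\qquad s(u,y)=\chi\ln(1+e^{-2uL}).$$

Apart from the cutoff $\chi$, the number $\phi$ is the posterior probability of $-u$ given likelihoods $1\pm y_j$. Concavity of $h$ and the identity $\prod_j(1+uy_j)=Ze^{uL}$ give

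$$h(\phi)-2uL\phi\ge s,\qquad \phi\le\eta\prod_jw_j. \tag{4}$$

Partial derivatives of order at most two are bounded by $C_0\phi$ for $\phi$, and by $C_0K\phi$ for $s$. Those of order at most four of $s\prod_j(1+uy_j)$ are bounded by $C_0\eta$. The average of this last function over $u$ is $\chi Z\Gamma(L)$, where

$$\Gamma(L)=\tfrac12\big[e^L\ln(1+e^{-2L})+e^{-L}\ln(1+e^{2L})\big]=\int\hat\Gamma(\omega)e^{i\omega L}d\omega,\qquad \hat\Gamma(\omega)=\frac1{2(1+\omega^2)\cosh(\pi\omega/2)}.$$

The transform follows from $\int_0^\infty x^{z-1}\ln(1+x)\,dx=\pi/(z\sin\pi z)$ for $-1<\Re z<0$.

Let $\nu^*$ be uniform on $\{\pm r\}$. The *ideal law* of $y_j$ given $u$ is $(1+uy_j)\nu^*(dy_j)$. Under independent ideal laws, $s$ has mean $G^*=\ln2-R^*$, and $\phi$ has some mean $\pi_0\le\varepsilon$.

Interpolation at $\pm r$ writes any Lipschitz function of one coordinate as

$$f(y_j)=(\text{ideal mean of }f)+g\,(w_j-1)+\mathrm{rem},\qquad |g|\le C_0\operatorname{Lip}f,\quad |\mathrm{rem}|\le C_0|d_j|\operatorname{Lip}f. \tag{5}$$

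### 3.2 One Channel Use

**Lemma 1.** *We have $G^*\asymp\varepsilon/(\tau\sqrt K)$. There is $\mu\in[G^*/3,G^*]$ such that every product $\nu$ of mean-zero laws $\nu_j$ on $[-\tau,\tau]$ satisfies*

$$G:=\int\chi Z\Gamma(L)\,d\nu\ \ge\ G^*-\mu\,(S_1+S_2/20),$$

*where $S_1=\sum_j\int(y_j^2-r^2)\,d\nu_j$, $S_2=\sum_je_j$, and $e_j=\int d_j^2\,d\nu_j$.*

*Proof.* Let $G_0$ be the same integral without $\chi$. Put $\bar Z=\int Z\,d\nu$ and $\alpha=1/(2-2r^2)$. Taylor expansion of each factor gives

$$\big|\ln(\bar Z/\varepsilon)+\alpha S_1\big|+\Big|\ln\!\int(Z/\varepsilon)^2d\nu+2\alpha S_1\Big|\le C_0\tau^2S_2. \tag{6}$$

*Step 1: reduction to bounded $S_1,S_2$.* For $|x|\le1$, the even part of $\sqrt{1-y^2}\,(e^{x\operatorname{artanh}y}-1)$ is at least $c_0x^2y^2$. Its odd part is within $C_0|xy||y^2-r^2|$ of a multiple of $y$. Its $\nu_j$-integral is therefore at least $-C_0\tau^2e_j$. Hence $\int Ze^{xL}d\nu\ge\bar Ze^{-C_0\tau^2S_2}$.

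This convex function of $x$ equals $1$ at $x=\pm1$. Tilt $\nu$ by $Ze^{xL}$ at a minimizer. Then $L$ is a centered sum of independent terms bounded by $2\tau$. The Berry–Esseen theorem, or Chebyshev's inequality if the variance is below $1/4$, gives $\Pr\{|L|\le1\}\ge c_0/(\tau\sqrt K)$. Thus

$$G_0\ge c_0\bar Ze^{-C_0\tau^2S_2}/(\tau\sqrt K).$$

The maximal binomial probability gives $G^*\le C_0\varepsilon/(\tau\sqrt K)$. This proves the first assertion, with absolute constants.

By $\chi\ge1/(1+Z/\eta)$, Jensen's inequality, and $\tau^2\ll\delta$,

$$G\ge\tfrac12\min\Big\{G_0,\ \frac{\eta G_0^2}{\int Z^2d\nu}\Big\}\ge\min\big\{c_0G^*e^{-\alpha S_1-C_0\tau^2S_2},\ \varepsilon^{1-\delta/2}\big\}.$$

The lemma is trivial if $S_1+S_2/20\ge3$. Otherwise $S_2\le60-20S_1$, and the last display proves it when $S_1\le-C_0$. We may therefore assume $|S_1|,S_2\le C_0$.

*Step 2: Fourier expansion.* Let $\hat{\mathbb E}$ refer to the product law $Z\nu/\bar Z$. Put $b=\operatorname{artanh}r$, and write

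$$l_j=\operatorname{artanh}y_j=b\operatorname{sgn}y_j+x_j,\qquad \psi_j(\omega)=\hat{\mathbb E}e^{i\omega l_j},\qquad W_j=\hat{\mathbb E}(|l_j|-b).$$

We take $\operatorname{sgn}0=1$ throughout. Because $\nu_j$ has mean zero, $|\hat{\mathbb E}l_j|\le C_0\tau^2\sqrt{e_j}$. Also, $W=\sum_jW_j$ is a fixed bounded multiple of $S_1$ plus $O(S_2)$.

Write $\omega=\omega_k+v$, with $\omega_k=k\pi/b$ and $|v|\le\pi/(2b)$. Call $\omega$ a *peak* frequency if $|k|\le\ln^2K$ and $|v|\le K^{-1/2}\ln^3K$.

Off the peaks, expand $\Re\prod_j\psi_j$ to first order around $\psi_j=\cos b\omega$. The main terms are

$$\cos^Kb\omega-\omega W\sin b\omega\,\cos^{K-1}b\omega. \tag{7}$$

The remainder contributes at most $K^Ce^{-c\ln^2K}S_2$ to the Fourier integral. For $|k|>\ln^2K$, this follows from the decay of $\hat\Gamma$. For the other frequencies, half of the indices have $e_j\le C/K$. For those indices, $l_j$ lies within $C/\sqrt K$ of each of $\pm b$ with probability at least $c$, so $|\psi_j|\le1-cv^2$.

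On the peaks, expansion in $x_j$ gives

$$(-1)^k\psi_j=\cos bv\,\big[\hat{\mathbb E}e^{i\omega_kx_j}+iP_j(v)-\omega W_j\tan bv+O(K^{-0.4}e_j)\big],$$

$$P_j(v)=\frac{\tan bv}{b}\,\hat{\mathbb E}l_j+\Big(v-\frac{\tan bv}b\Big)\hat{\mathbb E}x_j.$$

The bracket equals $e^{iP_j-\omega W_j\tan bv}\,[\hat{\mathbb E}e^{i\omega_kx_j}+O(K^{-0.4}e_j)]$. Set $X=\sum x_j$ and $P=\sum P_j$. Since $K$ is odd,

$$\Re\prod_j\psi_j=(-1)^k\cos^Kbv\,\big[(1-\omega W\tan bv)\,\hat{\mathbb E}\cos(\omega_kX+P)+o(S_2+S_1^2)\big].$$

Here $P$ is odd in $v$, and $P^2\le C_0\tau^4v^2KS_2$.

Replacing the last cosine by $1$ gives (7). Put $T=\hat{\mathbb E}(1-\cos\omega_1X)$, so that $\hat{\mathbb E}(1-\cos\omega_kX)\le k^2T$. The difference $\hat{\mathbb E}\cos(\omega_kX+P)-1$ is $O(k^2T+P^2)$. In its contribution we may therefore replace $\hat\Gamma(\omega)(1-\omega W\tan bv)$ by $\hat\Gamma(\omega_k)$, with error $o(T+S_2)/\sqrt K$. The terms containing $\sin P$ then integrate to zero. What remains is

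$$\sum_k(-1)^k\hat\Gamma(\omega_k)\int\cos^Kbv\,\big[(\hat{\mathbb E}\cos\omega_kX-1)\cos P+(\cos P-1)\big]dv\ \ge\ \frac{G^*}{\varepsilon}\,(cT-C_0\tau^2S_2).$$

We used $\hat\Gamma(\omega_1)\ge2\sum_{k\ge2}k^2\hat\Gamma(\omega_k)$, and that the weighted average of $1-\cos P$ is at most $C_0\tau^2S_2\le1/2$.

The integral of (7) against $\hat\Gamma$ is $G^*/\varepsilon$ plus a fixed $O(1/K)$ multiple of $W$. So, for some $a=o(1)$ that does not depend on $\nu$,

$$\hat{\mathbb E}\Gamma(L)\ge(G^*/\varepsilon)\big[1+aS_1-C_0\tau^2S_2-o(S_2+S_1^2)\big].$$

With (6), this gives $G_0/G^*\ge1-(\alpha-a)S_1+c_0S_1^2-C_0\tau^2S_2$. Finally,

$$G_0-G\le4\eta^{-1}\!\int(Z-\varepsilon)^2d\nu\le C\varepsilon^{1+\delta}(S_1^2+S_2).$$

Take $\mu=(\alpha-a)G^*$. □

Write $\kappa(y)=\sum a_ky^{2k}$, where $a_k>0$. Define

$$\kappa_1=\sum ka_kr^{2k-2},\qquad \lambda=\mu/\kappa_1,\qquad \tilde\kappa(y)=\kappa(r)+\kappa_1\Big[y^2-r^2+\frac{(y^2-r^2)^2}{10r^2}\Big].$$

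As a function of $y^2$, the term $y^{2k}$ exceeds its tangent at $r^2$ by at least $(k-1)r^{2k-4}(y^2-r^2)^2$. Also $2a_2r^2\ge0.29a_1$. It follows that $\kappa-\tilde\kappa\ge c(y^2-r^2)^2$ on $[-\theta,\theta]$. Lemma 1 gives

$$\int\Big[\chi Z\Gamma(L)+\lambda\sum_j\tilde\kappa(y_j)\Big]d\nu\ \ge\ G^*+\lambda K\kappa(r)+\mu S_2/20. \tag{8}$$

### 3.3 Refining a Relay's Message

Fix a relay $j$, and omit $j$ from its random variables. Factor its channel into memoryless BSCs:

$$U\to A^0\to A^1\to A^2\to A\to B\to V\to M.$$

The correlations of $A^0,A^1,A^2,A,B$ with $U$ are, in order,

$$1-2\varepsilon^{0.8},\qquad \gamma_1=1-2\Delta,\qquad \gamma_2=\gamma_1^2,\qquad \gamma_3=\gamma\gamma_2,\qquad \tau.$$

We choose $\gamma=1-O(\varepsilon)$ so that the function

$$\iota(y)=\frac{1-\gamma^2}{1-y^2/\gamma_2^2}$$

satisfies $\iota(r)=2\pi_0/(1-r^2)$.

Among finite-valued $O$ generated from $(B,M)$, choose one that maximizes

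$$I(A;O|U,M)-\varepsilon^{0.291}I(B;O|U,M). \tag{9}$$

The objective is an average of a continuous function of $P_{B|M,O}$, so Carathéodory's theorem gives a maximizer. Put $N=(M,O)$. The refinement $O$ is a device of the proof and is not transmitted.

Define $y_t,y_t'\in[-\tau,\tau]$ through the channel likelihoods

$$P(N\mid U_t=\pm1,U_{\sim t})\propto1\pm y_t,\qquad P(N\mid U_t=\pm1,A_{\sim t})\propto1\pm y_t'.$$

Given $U$, the law of $y_t$ is $(1+U_ty)\nu_t(dy)$, where $\nu_t$ has mean zero and depends only on $U_{\sim t}$. Let $\xi_t=\operatorname{sgn}y_t$, $d_t=|y_t|-r$, and $\hat w_t=1/(1+\tau U_tB_t)$. Bayes' rule gives

$$w_t:=\frac1{1+U_ty_t}=\mathbb E[\hat w_t|U,N],\qquad w_t':=\frac1{1+U_ty'_t}=\mathbb E[\hat w_t|U,N,A_{\sim t}],\qquad \mathbb E[w_t|U]=1. \tag{10}$$

The deviations of the relay are measured by

$$\mathcal E_j=\sum_t\mathbb Ed_t^2,\qquad \mathcal T_j=\sum_tH(V_t|U,N)-H(V|U,N),\qquad \mathcal I_j=I(B;O|U,M),$$

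$$\mathcal D_j=\mathcal E_j+\mathcal T_j+\mathcal I_j,\qquad \mathcal V_j=\sum_t\mathbb E(y_t'-y_t)^2.$$

The same letters without a subscript denote sums over $j$.

**Lemma 2.** *There is an odd function $o_1$, with derivatives up to order four bounded by $C$, such that:*

(a) $I(V;M|U)\ge\sum_t\mathbb E\int(\tilde\kappa+U_to_1)\,d\nu_t+\mathcal T_j-C\sqrt{\mathcal I_j\mathcal D_j}$.

(b) $\sum_t\mathbb E(\mathbb E[\hat w_t|U,N,B_{<t}]-w_t)^2\le C\mathcal D_j$, *and likewise with* $B_{>t}$.

(c) $\sum_t\mathbb E(\mathbb E[\xi_t|U,B]-rB_t/\tau)^2\le C\mathcal D_j$.

(d) $\mathcal V_j\le C(\varepsilon^{0.291}\mathcal D_j+\mathcal I_j)$ *and* $I(A;N|U,M)\ge\varepsilon^{0.291}\mathcal I_j$.

*Proof.* Let $x_t=\hat w_t-1/(1+\theta U_tV_t)$. Given $(U,V,M)$, these variables are independent and centered. We claim that

$$\sum_t\mathbb E\,\big(\mathbb E[x_t|\mathcal F_t]\big)^2\le C\mathcal I_j\qquad\text{for }\mathcal F_t=(U,V,N,B_{<t})\text{ or }(U,V,N,A_{\sim t}). \tag{11}$$

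The first case follows from the chain rule and Pinsker's inequality. For the second, $B$ has a product law given $(U,V,M,A)$. Revealing $O$ therefore moves its marginals by a total mean square of at most $C\mathcal I_j$. Revealing $O$ multiplies the odds of $B_t$ by the same factor whether or not $A_t$ is known. The prior odds are bounded above and below in both cases, so the two displacements are comparable.

Let $Q$ be the product law of $(B,V)$ given $(U,\xi)$ in the BSC chain $U_t\to B_t\to V_t\to\xi_t$ whose last link is a BSC$(p^*)$. The divergence $D(B,V\|Q\mid U,N)$ is the sum of $I(B;O|U,V,M)$, $\mathcal T_j$, and the marginal divergences of the $V_t$. By (10) and (11), the last sum is at most $C(\mathcal E_j+\mathcal I_j)$. Hence

$$D(B,V\|Q\mid U,N)\le C\mathcal D_j. \tag{12}$$

Pinsker's inequality now gives (b).

In the chain defining $Q$, the mean of $V_t$ given $(B_t,\xi_t)$ is $b^*B_t+a^*\xi_t$, with $0<b^*<1$ and $a^*>0$. Define

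$$\zeta_t=(\mathbb E[V_t|B,M]-b^*B_t)/a^*.$$

Since $P_{V|U,B,N}=P_{V|B,M}$, (12) gives $\sum_t\mathbb E(\zeta_t-\xi_t)^2\le C\mathcal D_j$. Moreover, $\mathbb E[\zeta_t|U,B]=rB_t/\tau$ exactly. This proves (c).

Append to $O$ a random sign with mean $z\zeta_t$, and let $z\to0$. Optimality in (9) implies

$$\mathbb E\operatorname{Var}\big(\mathbb E[\zeta_t|U,A,N]\,\big|\,U,N\big)\le\varepsilon^{0.291}\,\mathbb E\operatorname{Var}(\zeta_t|U,N).$$

The right sides sum to at most $C\varepsilon^{0.291}\mathcal D_j$. Let $\mathcal F$ be $(U,N)$ or $(U,N,A_{\sim t})$. Then $\mathbb E[U_t\zeta_t|\mathcal F]$ is a fixed affine function of $\mathbb E[\hat w_t|\mathcal F]$ and $\mathbb E[x_t|\mathcal F]$. The coefficient of the former is $[b^*(1-\tau^2)/\tau-(1-\theta^2)/\theta]/a^*\le-c$. So (10) and (11) give the first part of (d). The second part holds because the maximum of (9) is nonnegative.

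For (a), every law of $V_t$ given $U_t=u$ is proportional to $(1+\theta uv)(1+vy/\theta)$ for some $|y|\le\theta$. Under this law, $1/(1+\theta uv)$ has mean $1/(1+uy)$. Its divergence from the channel law is $(\kappa(y)+uo_0(y))/(1+uy)$, where $o_0$ is odd, continuous, and smooth in the interior.

Choose a smooth odd $o_1$ on $[-\tau,\tau]$ with $|o_1-o_0|\le\kappa-\tilde\kappa$ on $[-\theta,\theta]$. Regard $k=(\tilde\kappa+uo_1)/(1+uy)$ as a smooth function of $w$. Then

$$I(V_t;N|U)\ge\mathbb E\,k\big(w_t-\mathbb E[x_t|U,N]\big)\ge\mathbb Ek(w_t)-\mathbb E[k'(w_t)x_t]-C\,\mathbb E\big(\mathbb E[x_t|U,N]\big)^2.$$

Let $\bar w_t=\mathbb E[\hat w_t|U,M,B_{<t}]$. We have $\mathbb E[k'(\bar w_t)x_t]=0$. By (b) and Pinsker's inequality, $\sum_t\mathbb E(w_t-\bar w_t)^2\le C\mathcal D_j$. Thus (11) gives $|\sum_t\mathbb E[k'(w_t)x_t]|\le C\sqrt{\mathcal I_j\mathcal D_j}$. Part (a) follows from

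$$I(V;M|U)\ge I(V;N|U)-\mathcal I_j=\sum_tI(V_t;N|U)+\mathcal T_j-\mathcal I_j.\qquad\square$$

### 3.4 A Second Source Word

The $N_j$ constructed above are independent given $U$. We call this the *true law*.

**Definition 1.** *A law of $(U,N_1,\dots,N_K)$ is* admissible *if $(U,\bar M)$, $(U,N_1)$ and $(U,N_2,\dots,N_K)$ have their true laws. For such a law, let $\mathcal K=I(N_1;N_2,\dots,N_K|U)$.*

Fix an admissible law. Write $\bar N=(N_j)_j$ and $\bar y_t=(y_{jt})_j$. Given $(U,\bar N)$, draw independent Bernoulli variables $F_t$ with means $\phi(U_t,\bar y_t)$. Set $U_t'=(-1)^{F_t}U_t$.

In this subsection, draw each $B_j$ afresh from $P(B_j|U,N_j)$, and let $X_j=(N_j,B_j)$. Fix $i\in\{0,\dots,K\}$, where $X_0$ and $N_0$ are empty. Let $J$ be the output of a memoryless binary channel with input $F$. Its cross-over probabilities lie in $[\varepsilon,1/2]$ and may depend on $(t,U,N_i)$. Put

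$$\mathcal Q_t=\big(U,\ X_i,\ J_{<t},\ (B_{j,>t})_{j\ne i}\big).$$

For a function $f(u,y)$, let $f^\circ$ be its ideal average over all $y_j$ with $j\neq i$.

**Lemma 3.**

(a) *There are $\mathcal Q_t$-measurable $\Theta_t\ge0$, with $\sum_t\mathbb E\Theta_t\lesssim\varepsilon\mathcal D+\mathcal K$, such that*

$$\big|\mathbb E[f(U_t,\bar y_t)|\mathcal Q_t]-f^\circ\big|\lesssim\sqrt{\varepsilon\Theta_t}+\Theta_t$$

*whenever $|\partial_jf|\le\phi$ for all $j\ne i$.*

(b) *Suppose that $i\ge1$ and that the cross-over probabilities lie in $[\Delta/2,2\Delta]$. Let $\Pi$ be the law that $J$ would have if the $F_t$ were independent with means $\pi_t^\circ=\frac12\iota(y_{it})(1-U_ty_{it})$. Then*

$$D(J\|\Pi\mid U,N_i)\lesssim\varepsilon^{1+c_0}\mathcal D+\mathcal K.$$

*Proof.* We omit $t$ where possible. For $j\ne i$, put

$$m_j=\mathbb E[w_j-1|\mathcal Q_t,X_{\sim j}],\qquad \hat m_j=\mathbb E[\hat w_j-1|\mathcal Q_t,X_{\sim j}],\qquad e_j=\mathbb E[\hat w_j|U,N_j,B_{j,>t}]-w_j.$$

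Then $m_j=\hat m_j-\mathbb E[e_j|\mathcal Q_t,X_{\sim j}]$. By Lemma 2(b), $\sum_t\mathbb Ee_j^2\le C\mathcal D_j$.

*Step 1: one relay.* Let $\bar\phi$ be the ideal average of $\phi$ over $y_j$, and apply (5) to $\phi$. Since $\chi$ is even in $y_j$, the slope satisfies $|g|\le C_0\bar\phi(1-\bar\phi)$. The nonnegative function $1-\phi$ has bounded second derivative, so $|\partial_j\phi|\le C_0\min\{\phi,\sqrt{1-\phi}\}$. Consequently

$$|\mathrm{rem}|\le C\bar\phi\,\big(\sqrt{1-\bar\phi}\,|d_j|+d_j^2\big).$$

Shifting the mean of $F_t$ from $\bar\phi$ by $a$ causes a divergence of at most $\min\{a^2/(\bar\phi(1-\bar\phi)),CK|a|\}$ in $J_t$.

Apply (2) to $J$ and $B_j$, given $(U,X_{\sim j})$. Use the means $\bar\phi$ for the first reference law, and the channel law of $B_j$ for the second. Since $I(B_j;X_{\sim j}|U)\le\mathcal K$, Pinsker's inequality gives

$$\sum_t\mathbb E\hat m_j^2\le C_0\tau^2\Big(\mathcal K+\sum_t\mathbb E\,\bar\phi\,(m_j^2+CKd_j^2)\Big).$$

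Because $\tau$ is small, the $\hat m_j^2$ part of the right side can be absorbed on the left:

$$\sum_t\mathbb E\hat m_j^2\lesssim\mathcal K+\sum_t\mathbb E\,\bar\phi\,(e_j^2+d_j^2). \tag{13}$$

For $j\ne1$, (4) gives $\bar\phi\le C\eta\prod_{k\ne1,j}w_k$. The relays other than relay 1 are independent given $U$, so (13) is $\lesssim\mathcal K+\varepsilon\mathcal D$. For $j=1$ it is $\lesssim\mathcal K+\mathcal D$.

*Step 2: proof of (a).* List the indices other than $i$ in increasing order. Let $f^j$ be the ideal average of $f$ over those indices that are at least $j$. Put $\Theta_{jt}=\mathbb E[\phi^j(m_j^2+d_j^2)|\mathcal Q_t]$ and $\Theta_t=\sum_{j\ne i}\Theta_{jt}$.

Step 1 and (4) give the stated bound on $\sum_t\mathbb E\Theta_t$. For $j=1$, we use $\phi^1\le C\eta$.

By (5) and the Cauchy–Schwarz inequality, undoing the average over $y_j$ changes $\mathbb E[f^j|\mathcal Q_t]$ by at most $C(\mathbb E[\phi^j|\mathcal Q_t]\,\Theta_{jt})^{1/2}$. Taking $f$ proportional to $\phi$ and using induction on $j$ gives $\mathbb E[\phi^j|\mathcal Q_t]\le C(\eta+K\Theta_t)$. Summing the changes proves (a).

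*Step 3: a frequent flip is visible in the noise.* Use $x/(1+x)\le x^{1/4}$ and expand the logarithms. This gives

$$\phi\le2\eta\prod_j(1+uy_j)^{-3/4}(1-uy_j)^{-1/4}\le2\eta\exp\Big(\tfrac12\sum_j(w_j-1)+C_0\tau\Lambda\Big).$$

In the rest of this step, sums run over $j\notin\{1,i\}$. Define

$$\Psi=\min\Big\{1,\ \varepsilon^{0.999}\exp\Big(\tfrac12\sum(\hat w_j-1)\Big)\Big\}.$$

Under the channel law of the $B_{jt}$, Hoeffding's lemma bounds its mean by

$$\varepsilon^{0.999}\exp\big(K\tau^2/(8(1-\tau^2)^2)\big)\le\varepsilon^{0.715}.$$

We have $\Psi\ge\phi$ unless $\sum e_j$ or $\sum(\hat w_j-w_j-e_j)$ is below $-\Lambda/2000$. The second event has probability $o(1)$ given $(\mathcal Q_t,\bar N)$, by Hoeffding's inequality.

Given $(U,\bar N)$, the $e_j$ are independent, centered, and bounded by $3\tau$. For $0<z\le1$,

$$\mathbb E\Big[\cosh\Big(z\sum e_j\Big)-1\ \Big|\ U,\bar N\Big]\le C_0e^{C_0z^2K\tau^2}\sum\mathbb E[e_j^2|U,N_j].$$

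Take $z$ to be a small absolute constant. By Markov's inequality, the first event has conditional probability at most $\varepsilon^{c_0}\sum\mathbb E[e_j^2|U,N_j]$. Define

$$\pi_t=\mathbb E[\phi|\mathcal Q_t],\qquad \pi_t^-=\mathbb E\big[\phi\,\mathbf 1\{\textstyle\sum e_j<-\Lambda/2000\}\,\big|\,\mathcal Q_t\big].$$

Using (4) once more, we obtain

$$\sum_t\mathbb E\pi_t^-\lesssim\varepsilon^{1+c_0}\mathcal D,\qquad \mathbb E[\Psi|\mathcal Q_t]\ge(1-o(1))(\pi_t-\pi_t^-).$$

*Step 4: proof of (b).* Apply (2) to $J$ and $(B_j)_{j\ne i}$, given $(U,X_i)$. The divergence of $(B_j)_{j\neq i}$ from its channel law is at most $\mathcal K$. Let $D_J,D_B$ be the two one-coordinate divergences for a given value of $\mathcal Q_t$. Both $\phi^\circ$ and $\pi_t^\circ$ equal $\pi_0w_i$ when $|y_i|=r$, so they differ by at most $C\eta|d_i|$. There are three cases.

1. If $\pi_t\le\varepsilon^{0.712}$, part (a) gives $D_J\le C(\pi_t-\pi_t^\circ)^2/\Delta\lesssim\varepsilon^{0.002}(\Theta_t+\varepsilon d_i^2)$.

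2. If $\pi_t>\varepsilon^{0.712}$ and $\pi_t^-\ge\pi_t/1000$, then $D_J\le CK\pi_t\lesssim\pi_t^-$.

3. Otherwise, data processing gives
$$D_B\ge\mathrm{kl}(0.998\pi_t\|\varepsilon^{0.715})\ge\pi_t\big(\ln^+(\pi_t/\Delta)+0.001\Lambda\big).$$
Since $D_J\le\pi_t(\ln^+(\pi_t/\Delta)+C)$, we have $D_J\le D_B$.

Summing $D_J-D_B$ proves (b) with $X_i$ in place of $N_i$. Convexity removes the conditioning on $B_i$. □

### 3.5 The Likelihood of the Second Word

The structure of the codebook enters through

$$\beta_t=\mathbb E[U_t|A^0_{\sim t}],\qquad \mathcal B=\sum_t\mathbb E\beta_t^2.$$

**Lemma 4.** *For an admissible law and any relay $i$, let $W_0(N_i|u)$ be the channel from $U$ to $N_i$. Then*

$$\mathbb E\ln\frac{W_0(N_i|U)}{W_0(N_i|U')}\le\sum_t\mathbb E[2F_tU_t\operatorname{artanh}y_{it}]+\tilde O\big(\varepsilon^{1+c_0}\mathcal D+\mathcal K+\Delta\mathcal V+\varepsilon\mathcal B\big).$$

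*Proof.* Omit $i$. Number $U,A^1,A^2,A$ as levels $0,1,2,3$, and put $\gamma_0=1$. Let $W_k$ be the channel from level $k$ to $N$, and $T_{kl}$ the BSC between levels $k$ and $l$. For fixed $(U,N)$, define

$$G_k(a)=\prod_t(1+a_ty_t/\gamma_k),\qquad \psi_k(a)=\ln\frac{W_k(N|a)}{G_k(a)},\qquad Q_{kl}(a'|a)=T_{kl}(a'|a)\frac{G_l(a')}{G_k(a)}.$$

For $k<l$, $Q_{kl}$ is a memoryless channel and $e^{\psi_k}=Q_{kl}e^{\psi_l}$. So, for every law $\sigma$,

$$\psi_k(a)\ge\mathbb E_\sigma\psi_l-D(\sigma\|Q_{kl}(\cdot|a)),$$

with equality when $\sigma$ is the true posterior. In particular, $\mathbb E\psi_0(U)\le\mathbb E\psi_2(A^2)$. The sum in the lemma is $\mathbb E\ln[G_0(U)/G_0(U')]$, so it remains to bound $\mathbb E[\psi_0(U)-\psi_0(U')]$.

Draw $A'$ from $Q_{01}(\cdot|U')$. Draw $\tilde A$ from the true backward channel $P_{A^2|A}(\cdot|A)$. Then $(\tilde A,A,N)$ has the law of $(A^2,A,N)$. For any coupling of $A'$ and $\tilde A$ given $(U,N)$,

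$$\mathbb E[\psi_0(U)-\psi_0(U')]\le D\big(\tilde A\|Q_{12}(\cdot|A')\mid A',U,N\big)+\sum_t\mathbb E[(\tilde A_t-A_t^2)f(y_t)], \tag{14}$$

where $f(y)=\operatorname{artanh}(y/\gamma_2)$.

*The divergence in (14).* Identify a word with the indicators of its disagreements with $U$. Lemma 3(b) bounds the divergence of $A'$ from $\Pi$.

In one coordinate, $Q_{23}$ followed by a BSC of correlation $\gamma$ maps $a$ to a sign with mean $a-\iota(y)(a-y/\gamma_2)$. That is, it redraws the symbol from $(1+ay/\gamma_2)/2$ with probability $\iota(y)$. Flipping with probability $\pi^\circ_t$ is the same operation at level 0. Therefore $\Pi Q_{12}$ is the law $Q_{03}(\cdot|U)$ followed by that BSC. Data processing gives

$$D(\tilde A\|\Pi Q_{12}\mid U,N)\le D\big(A\|Q_{03}(\cdot|U)\mid U,N\big)+D(A^2)-D(A)\lesssim\Delta\mathcal V+\varepsilon\mathcal B.$$

The difference $D(A^2)-D(A)$ is bounded by (2). The first term is bounded by the chain rule, (10), and

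$$\Pr\{A_t\ne U_t|U,B\}=\frac{1-\gamma_3}{2\gamma_3}\big[(1+\gamma_3)\hat w_t-1\big], \tag{15}$$

whose value and slope are both of order $\Delta$.

Couple $A'$ and $\tilde A$ one coordinate at a time. Let $x,x'$ be their disagreement probabilities given their own pasts. Let $q,q'\asymp\Delta$ be those of $\Pi$ and $\Pi Q_{12}$.

If $|x-q|$ and $|x'-q'|$ are both at most $c_0\Delta$, adjust the probability with which $Q_{12}$ creates a disagreement so that the output probability is $x'$. This costs at most $C[(x-q)^2+(x'-q')^2]/\Delta$. Otherwise draw the two symbols independently, at a cost of at most $CK(x+x'+\Delta)$.

In both cases the cost is at most $CK[\mathrm{kl}(x\|q)+\mathrm{kl}(x'\|q')]$. Summing over $t$ bounds the divergence in (14) as required.

*The sum in (14).* It would vanish with $y_t'$ in place of $y_t$, because $y_t'$ is a function of $(A,N)$. So replace $f(y_t)$ by $f(y_t)-f(y'_t)$. With $m=\mathbb E[A_t^2|A_{\sim t}]$,

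$$\mathbb E[\tilde A_t|U,A,N]=\gamma A_t+\frac{(1-\gamma^2)m}{1+\gamma A_tm}.$$

Consider the last term. When $|m|\le1/2$, use the Cauchy–Schwarz inequality. When $|m|>1/2$, use $\mathbb E[1/(1+\gamma A_tm)|A_{\sim t}]=1$. Since $\mathbb Em^2\le\mathbb E\beta_t^2$, its total contribution is at most $C\varepsilon(\mathcal B+\mathcal V)$.

Finally, $\mathbb E[\gamma A_t-A_t^2|U,N,A_{\sim t}]$ is a smooth function of $(U_t,y_t')$ with value and derivative $O(\varepsilon)$. Expand in $w'_t-w_t$. The linear term has mean zero by (10), and the remainder totals at most $C\varepsilon\mathcal V$. □

### 3.6 The Effect of the Codebook

**Lemma 5.** *For an admissible law, $\mathcal B\lesssim\varepsilon^{-0.8}\,(D(U')+\varepsilon\mathcal D+\mathcal K)$.*

*Proof.* Put $\Delta_0=\varepsilon^{0.8}$. Let $\bar A$ be a BSC observation of $U$ with correlation $1-\Delta_0$. Applying (2) to $\bar A$ and $A^0$ gives $D(\bar A)\ge c\Delta_0\mathcal B$.

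Let $A''$ be a BSC$(\varepsilon)$ observation of $U'$. Apply (2) to $A''$ and $\bar A$, with independent noises. The summands are expectations of

$$\Phi(\gamma''\beta+e)-\Phi((1-\Delta_0)\beta),$$

where $\beta=\mathbb E[U_t|A''_{<t},\bar A_{>t}]$ and $\gamma''=(1-2\varepsilon)(1-2\pi_0)$. Lemma 3(a), with $i=0$, gives $|e|\lesssim\sqrt{\varepsilon\Theta'}+\Theta'$, where $\Theta'=\mathbb E[\Theta_t|A''_{<t},\bar A_{>t}]$.

The displayed difference is nonnegative if $|e|\le\Delta_0|\beta|/2$. By convexity, it is always at least $-CK|\beta e|$. Its negative part is thus at most $CK\min\{e^2/\Delta_0,|e|\}\lesssim\Theta'$. Hence

$$D(\bar A)\le D(A'')+\tilde O(\varepsilon\mathcal D+\mathcal K),$$

and $D(A'')\le D(U')$. □

**Lemma 6.** *Let $f(-y)=-f(y)$, and let the partial derivatives of $f$ up to order four be bounded by $C\eta$. With $\bar\nu_t=\prod_j\nu_{jt}$,*

$$\Big|\sum_t\mathbb E\Big[U_t\int f\,d\bar\nu_t\Big]\Big|\lesssim\varepsilon\mathcal V+\varepsilon^{1.09}\mathcal D+\varepsilon^{0.9}\mathcal B.$$

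*Proof.* For mean-zero laws on $[-\tau,\tau]$, let $\|\nu-\nu'\|$ be the $L^2$ norm of $x\mapsto\int(y-x)_+\,d(\nu-\nu')$. Integrating a function against $\nu-\nu'$ is the same as integrating its second derivative against this kernel. Affine interpolation at $\pm r$ gives $\|\nu-\nu^*\|\le C\int\big||y|-r\big|\,d\nu$.

Fix $t$ and $U_{\sim t}$, and feed relay $j$ with a uniform input at time $t$. In this experiment $y_t$ has law $\nu_{jt}$, and $y_t=\mathbb E[y'_t|N]$. The true law given $U$ has density $1+U_ty_t'\in[\frac12,2]$ with respect to this experiment.

Let $\nu'_j(A_{\sim t})$ be the conditional law of $y_t'$ in the experiment. Let $\nu_j^0(A^0_{\sim t})$ and $\nu_j^U$ be its averages given $A^0_{\sim t}$ and given $U_{\sim t}$. By Lemma 2(d), $\sum_{j,t}\mathbb E\|\nu'_j-\nu^*\|^2\le C\mathcal D$. We make three estimates.

1. By the martingale relation, replacing every $\nu_{jt}$ by $\nu_j^U$ costs $\tilde O(\varepsilon\mathcal V)$ in total.

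2. Replace every $\nu_j^U$ by $\nu_j^0$, evaluated at one common word $A^0$. The terms linear in $\nu_j^0-\nu_j^U$ have mean zero given $U$. The remainder is $\lesssim\varepsilon\sum_j\|\nu_j^0-\nu_j^U\|^2$. Given $U$, the squared maximal correlation of $A^0$ and $A$ is at most $\varepsilon^{0.8}/\Delta=\varepsilon^{0.09}$. Indeed, for independent pairs it equals the largest one-coordinate value [17]. This replacement therefore costs $\tilde O(\varepsilon^{1.09}\mathcal D)$.

3. The integral is now a function of $A^0_{\sim t}$, so $U_t$ may be replaced by $\beta_t$. It vanishes when all the laws equal $\nu^*$, because $f$ is odd. The remaining sum is thus $\lesssim\varepsilon\sqrt{\mathcal B\mathcal D}\le\varepsilon^{0.9}\mathcal B+\varepsilon^{1.1}\mathcal D$. □

### 3.7 Recovering the Cost of the Refinement

The errors involving $\mathcal I$ have not yet been paid for. If $\mathcal I$ is large, the message of some relay leaves its refinement uncertain. We choose that refinement to point away from $U$ at times when the other relays are nearly tied.

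Label the relays so that $\mathcal I_1$ is the largest of the $\mathcal I_j$. For an admissible law, let $\mathcal G$ be the expectation of $\sum_ts(U_t,\bar y_t)$ under that law minus its expectation under the true law.

**Lemma 7.** *There are an admissible law and a number $\mathcal H\ge0$ with*

$$\mathcal I\lesssim\varepsilon^{0.419}\mathcal H,\qquad \mathcal K\le C\varepsilon^{1.124}\mathcal H,\qquad \mathcal G\ge cK^{-1/2}\varepsilon^{1.122}\mathcal H-\tilde O(\varepsilon\mathcal D+\varepsilon^{1.124}\mathcal H).$$

*Proof.* For relay 1 under the true law, put

$$\mathcal F_t=(U,M_1,A_{\le t}),\qquad \tilde w_t=\mathbb E[\hat w_{1t}|\mathcal F_{t-1},N_1],\qquad \mathcal H=\sum_t\mathbb E\operatorname{Var}(\tilde w_t|\mathcal F_{t-1}).$$

Let $q_t=\Pr\{A_t\ne U_t|\mathcal F_{t-1}\}$ and

$$\ell_t=\Pr\{A_t\ne U_t|\mathcal F_{t-1},N_1\}/q_t-1.$$

By (15), $q_t\asymp\Delta$. Also, $\ell_t$ is $\tilde w_t-\mathbb E[\tilde w_t|\mathcal F_{t-1}]$ times an $\mathcal F_{t-1}$-measurable factor in $[c,C]$. Hence $I(A;N_1|U,M_1)\le C\Delta\mathcal H$. Lemma 2(d) gives the first claim.

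*Construction.* Use the actual words $B_2,\dots,B_K$ to define

$$\Omega_t=\Big\{\sum_{j\ge2}(\hat w_{jt}-1)\ge1.999\Lambda\Big\},\qquad \sigma_t=\varepsilon^{0.122}\big(\mathbf 1_{\Omega_t}-\Pr\Omega_t\big).$$

Given $(U,M_1)$, the $\sigma_t$ are independent and centered. Hoeffding's inequality gives $\Pr\Omega_t\le\varepsilon^{0.88}$.

Keep $U$, $M_1$ and the other relays unchanged. Generate $A$ sequentially, with disagreement probability $q_t+(1-q_t)\sigma_t\in[0,1]$. Then draw $N_1$ from its true law given $\mathcal F_n$.

Averaging over $\sigma$ restores the true law of $(U,A,N_1)$, so the new law is admissible. Given $(\mathcal F_{t-1},\sigma_{\le t})$, the new law of $N_1$ has density $1+\sigma_t\ell_t$ with respect to its true law given $\mathcal F_{t-1}$. Therefore

$$\mathcal K\le I(\sigma;N_1|U)\le\sum_t\mathbb E\sigma_t^2\,\mathbb E\ell_t^2\le C\varepsilon^{1.124}\mathcal H.$$

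Let $z_t=\mathbb E[w_{1t}-1|U,\sigma]$ under the new law. A word $B_1$ drawn from $P(B_1|U,N_1)$ has independent coordinates given $U$. So (10) and Pinsker's inequality give $\sum_t\mathbb Ez_t^2\le CI(\sigma;N_1|U)$. Moreover,

$$\mathbb E[z_t|\sigma_t]=\sigma_t\,\mathbb E[\ell_tw_{1t}],\qquad \sum_t\mathbb E[\ell_tw_{1t}]\ge c\mathcal H-C\mathcal V. \tag{16}$$

Here the expectations containing $\ell_t$ refer to the true law, and we used $\sum_t\mathbb E(\tilde w_t-w_{1t})^2\le C\mathcal V$.

*The gain.* Apply (5) in $y_1$ to write $s=s_0+g\,(w_1-1)+\mathrm{rem}$, where $g\ge0$. The term $s_0$ has the same mean under both laws.

For $j\ge2$, $|\partial_j\mathrm{rem}|\le CK|d_1|\phi$. Apply Lemma 3(a), with $i=1$, under each law. The two total expectations of $\mathrm{rem}$ then differ by $\tilde O(\varepsilon\mathcal D+\mathcal K)$.

The middle term has true mean zero. Its new mean is $\mathbb E\big[\mathbb E[g|U,B_2,\dots,B_K]\,z_t\big]$.

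Let $\bar g_t$ be the mean of $g$ when the $y_j/r$, $j\ge2$, are independent signs with means $rB_{jt}/\tau$. We claim that

$$\sum_t\mathbb E\big(\mathbb E[g|U,B_2,\dots,B_K]-\bar g_t\big)^2\lesssim\varepsilon\mathcal D.$$

To see this, replace the $y_j$ one at a time. The $j$th change is bounded by

$$\big|\mathbb E[\xi_{jt}|U,B_j]-rB_{jt}/\tau\big|+\mathbb E\big[|d_{jt}|\,\big|\,U,B_j\big]$$

times a factor that is independent of it given $U$. That factor is at most $CK$, and its conditional mean is at most $CK\eta$ by (4). Lemma 2(c) proves the claim.

The Cauchy–Schwarz inequality and (16) now give

$$\mathcal G\ge\mathbb E[\bar g_t\sigma_t]\,\sum_t\mathbb E[\ell_tw_{1t}]-\tilde O(\varepsilon\mathcal D+\varepsilon^{1.124}\mathcal H),$$

where $\mathbb E[\bar g_t\sigma_t]$ does not depend on $t$ and is computed under the ideal law.

Under that law, the $K-1$ signs are tied with probability at least $c\varepsilon/\sqrt K$. Given a tie, $g\ge c$. Also, the sum defining $\Omega_t$ then has mean $(K-1)r^2/(1-r^2)\ge2\Lambda-1$, so $\Omega_t$ has conditional probability $1-o(1)$. Since $g\ge0$ and $\mathbb E\bar g_t\lesssim\varepsilon$,

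$$cK^{-1/2}\varepsilon^{1.122}\le\mathbb E[\bar g_t\sigma_t]\lesssim\varepsilon^{1.122}.$$

Together with (16) and $\mathcal V\le C\mathcal D$, this proves the last claim. □

### 3.8 Proof of Theorem 1

Fix an admissible law. We have

$$I(U;\bar M)\le I(U;\bar N)=H(\bar N)-\sum_jH(N_j|U)+\mathcal K,$$

$$H(\bar N)\le H(U')-H(U'|U,\bar N)-\sum_j\mathbb E\ln W_0(N_j|U').$$

Here $H(U'|U,\bar N)=\sum_t\mathbb Eh(\phi(U_t,\bar y_t))$. Lemma 4 and (4) give

$$I(U;\bar M)\le n\ln2-D(U')-\sum_t\mathbb E_{\rm true}\,s(U_t,\bar y_t)-\mathcal G+\tilde O\big(\varepsilon^{1+c_0}\mathcal D+\mathcal K+\Delta\mathcal V+\varepsilon\mathcal B\big).$$

Subtract $\lambda\sum_jI(V_j;M_j|U)$ and use Lemma 2(a). The main term subtracted at time $t$ is

$$\mathbb E\int\Big[\chi Z\Gamma(L)+\lambda\sum_j\tilde\kappa(y_j)+U_tf(y)\Big]d\bar\nu_t,$$

where $f$ satisfies the hypotheses of Lemma 6.

Apply (8) to the first two terms and Lemma 6 to the third. By Lemma 5, the negative term $-D(U')$ absorbs the errors in $\mathcal B$, leaving $\tilde O(\varepsilon^{1.1}\mathcal D+\mathcal K)$. By Lemma 2(d), $\Delta\mathcal V\le C(\varepsilon^{1.001}\mathcal D+\varepsilon^{0.71}\mathcal I)$. We obtain

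$$\Xi\le-c\lambda(\mathcal E+\mathcal T)-\mathcal G+\tilde O\big(\varepsilon^{1+c_0}\mathcal D+\varepsilon^{0.71}\mathcal I+\mathcal K\big).$$

Since $\lambda\asymp\varepsilon/\sqrt K$ and $\delta$ is small, every admissible law satisfies

$$\Xi\le-c\lambda\mathcal D-\mathcal G+\tilde O\big(\varepsilon^{0.71}\mathcal I+\mathcal K\big). \tag{17}$$

Suppose that $\Xi>0$. The true law has $\mathcal G=\mathcal K=0$. So (17) and Lemma 7 give

$$\varepsilon\mathcal D\lesssim\varepsilon^{0.71}\mathcal I\lesssim\varepsilon^{1.129}\mathcal H.$$

Now apply (17) to the law of Lemma 7:

$$\Xi\le-cK^{-1/2}\varepsilon^{1.122}\mathcal H+\tilde O(\varepsilon^{1.124}\mathcal H)\le0.$$

This is a contradiction. No constant depended on $n$ or on the code. □

## 4 Lower Bounds to Capacity

### 4.1 Coded Transmission with Quantizing Relays

We use the following result of [4], in which all variables are single symbols. Suppose that each relay has a noiseless link of capacity $C_d$, and that $\hat V_j$ is generated from $V_j$ by a test channel. Every rate below $I(U;\hat V_1,\dots,\hat V_K)$ is achievable if

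$$|S|\,C_d>I(V_S;\hat V_S|\hat V_{S^c})\qquad\text{for all nonempty }S\subseteq\{1,\dots,K\}. \tag{18}$$

**Theorem 3.** *If $K\ge2$, $p_s<1/2$ and $0<C_d<h(p_s)$, then every rate below $R_{\rm F}(p_s\star p^*)$ is achievable.*

*Proof of Theorem 3.* Channel coding, with a delay of one block, turns each second-hop BSC into a link of capacity $C_d$. Take $U$ uniform and BSC$(p)$ test channels with $p>p^*$. By exchangeability and (1),

$$I(V_S;\hat V_S|\hat V_{S^c})=H(\hat V_S|\hat V_{S^c})-|S|h(p)\le\frac{|S|}K\big[H(\hat V_1,\dots,\hat V_K)-Kh(p)\big]<|S|C_d.$$

So (18) holds. Let $p\downarrow p^*$. □

### 4.2 Quantizing Relays Achieve the Capacity

**Theorem 4.** *There is an absolute constant $\theta_0>0$ with the following property. Let $0<1-2p_s\le\theta_0$, $p_d\le0.03$, and $h(p_s)+h(p_d)>\ln2$. Then, for every sufficiently large odd $K$, the capacity of the BSPR network is*

$$\mathsf C=R_{\rm F}(p_s\star p^*),$$

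*where $p^*$ solves (1). In particular, $R_{\rm F}(p_s\star p_d)<\mathsf C<R_{\rm F}(p_s)$.*

*Proof.* Combine Theorems 2 and 3. The strict inequalities follow from $0<p^*<p_d$. □

**Remark 1.** *The converse uses the second hop only through $I(V_j;M_j)\le nC_d$. Under (A), the capacity is therefore unchanged if the relays are noncausal, or if the second-hop BSCs are replaced by any discrete memoryless channels of capacity $C_d$.*

## 5 Reflection

Under (A), the forwarding formula of [1] has the right form for the capacity at finite $K$. Its only loss is that the relays spend second-hop rate on information that they share. Binning removes this redundancy and replaces $p_d$ by $p^*$. Partial decoding, structured codebooks and knowledge of the codebook at the relays give no further gain.

We have not found the capacity outside (A), and we have not computed $\theta_0$ or $K_0$. The constants produced by the proof are very conservative. Each of the three technical restrictions has a specific use. The noisy first hop keeps the influence of one relay small in Lemmas 1 and 3. The bound $p_d\le0.03$ makes a near-tie among the descriptions visible in the channel noise, as Lemmas 3(b) and 7 require. Oddness of $K$ fixes the sign of the first Fourier mode in Lemma 1.

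For large even $K$, with the other conditions of (A) in force, Theorem 4 only places the capacity between its values at $K-1$ and $K+1$.

# References

[1] L. Ong, S. J. Johnson, and C. M. Kellett, "The binary-symmetric parallel-relay network," arXiv:1004.2303, 2010.

[2] L. Ong, S. J. Johnson, and C. M. Kellett, "On the capacity of the binary-symmetric parallel-relay network," arXiv:1207.3574, 2012.

[3] B. Schein and R. Gallager, "The Gaussian parallel relay network," in *Proc. IEEE Int. Symp. Inf. Theory*, 2000.

[4] A. Sanderovich, S. Shamai, Y. Steinberg, and G. Kramer, "Communication via decentralized processing," *IEEE Trans. Inf. Theory*, vol. 54, no. 7, 2008.

[5] I. Estella Aguerri, A. Zaidi, G. Caire, and S. Shamai, "On the capacity of cloud radio access networks with oblivious relaying," arXiv:1710.09275, 2017.

[6] T. A. Courtade and T. Weissman, "Multiterminal source coding under logarithmic loss," *IEEE Trans. Inf. Theory*, vol. 60, no. 1, 2014.

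[7] W. Kang and S. Ulukus, "Capacity of a class of diamond channels," arXiv:0808.0948, 2008.

[8] M. Aleksic, P. Razaghi, and W. Yu, "Capacity of a class of modulo-sum relay channels," arXiv:0704.3591, 2007.

[9] X. Wu, A. Özgür, M. Peleg, and S. Shamai, "New upper bounds on the capacity of primitive diamond relay channels," in *Proc. IEEE Inf. Theory Workshop*, 2019.

[10] D. Gündüz, Y. Liu, and Y. Liu, "An improved upper bound on the capacity of the primitive diamond relay channel," arXiv:2610.12034, 2026.

[11] A. El Gamal, A. Gohari, and C. Nair, "A strengthened cutset upper bound on the capacity of the relay channel and applications," arXiv:2101.11139, 2021.

[12] L. Ozarow, "On a source-coding problem with two channels and three receivers," *Bell Syst. Tech. J.*, vol. 59, 1980.

[13] A. Gohari and C. Nair, "Outer bounds for multiuser settings: The auxiliary receiver approach," *IEEE Trans. Inf. Theory*, vol. 68, no. 2, 2022.

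[14] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, no. 3, 1978.

[15] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, no. 3, 1986.

[16] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Related Fields*, vol. 176, 2020.

[17] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, no. 1, 1975.
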